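# Braking Manifold Based Constraint Control of Arbitrary Order: A Finite-Memory Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold constraint control bounds one scalar function $s$ of the tracking error and its first $n-1$ derivatives, and relies on the manifold to pass this bound to the error. This paper shows that the bound can be passed without loss and within a preset time, at every order. For each $n\ge2$ and $T_m>0$, a globally Lipschitz function $s$, strictly increasing and onto in the highest derivative, is constructed with the following property. Along every $C^{n-1}$ trajectory, the present error lies between the least and greatest values of $s$ over the preceding $T_m$ seconds. Total variation is not amplified either. The function is defined implicitly, without recursive differentiation or gain conditions. For $T_m=\infty$ it is the classical minimum-time switching function, and a sharp comparison principle holds in both cases.

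For scalar fully actuated systems with unknown dynamics and positive gain, one barrier on $s$ gives preset accuracy in preset time without saturation, and a lossless flexible bound under unknown saturation. If a positive lower bound on the actuator reserve is known, the design with $T_m=\infty$ leaves saturation and reaches accuracy $\epsilon$ within $O(\epsilon^{1/n})$ of the worst-case minimum time. A sufficiently fast differentiator recovers this accuracy by output feedback.

## 1 Introduction

### 1.1 Motivation

Model-free control with prescribed performance [2] usually treats order $n$ by nesting $n$ barriers [3], [4]. Manifold constraint control uses a single barrier on an aggregated variable $s$. Three issues determine what this says about the output.

#### 1.1.1 Accuracy delivered by the manifold

Stability of the manifold does not prevent amplification. The manifold $s=z+\zeta\dot z+\ddot z$ is stable for $\zeta>0$, yet $z=\zeta^{-1}\sin t$ satisfies $|s|\le1$. Three types of design address this.

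*Type 1:* Normalized linear manifolds with real poles have unit gain from $s$ to the output, but only asymptotically [5]–[7].

*Type 2:* Terminal, homogeneous and implicit designs converge in finite or fixed time [8]–[11]. Their accuracy under perturbation is generally estimated up to a design-dependent constant. Nonovershooting stabilizers are given in [12].

*Type 3:* Mu, Hua, Li, Chen and Wei [1] translate the manifold along the output axis, which they call a lateral manifold constraint (LaMC). At order two, the half-width of the constraint then equals the output accuracy after a finite time.

#### 1.1.2 Construction at high order

For $n>2$, [1] replaces LaMC by an iterated, skewed manifold, with one accuracy and one constraint width built into its shape. The iteration differentiates the feedback functions repeatedly. A fast nonlinear manifold that avoids this is posed there as an open problem.

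#### 1.1.3 Performance under saturation

Flexible constraints widen when the actuator saturates [1], [7], [13]. The width is then unknown in advance, so the relation between $s$ and the output should hold for all widths and all inputs. One also needs to know that saturation ends. For an ideal relay, robust minimum-time reaching was established by Dinuzzo and Ferrara [14]. A continuous controller allows $s$ to wander in a band, and the effect of this wandering on the output must be bounded.

### 1.2 Contributions

The variable $s$ is taken to be the position at which a quickest stop would end, with the braking effort scheduled by the remaining time. The contributions are as follows.

1) A lateral manifold is constructed for every order $n\ge2$, with no recursive differentiation.

   - **Sharp transient bounds:** Every trajectory that keeps $s$ in a band lies between the two sliding motions on the edges of the band.
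   - **Finite memory:** For $T_m<\infty$, every $C^{n-1}$ function $z$ and all $t\ge T_m$,
   $$\min_{[t-T_m,t]}s\ \le\ z(t)\ \le\ \max_{[t-T_m,t]}s .$$
   - **No added oscillation:** A total variation inequality holds, also with constant one.
   - **Nonsingularity:** The function $s$ is locally Lipschitz, and globally Lipschitz if $T_m<\infty$.

2) For scalar fully actuated systems with positive gain and $T_m<\infty$, a single barrier achieves preset accuracy in preset time when there is no saturation. Under unknown saturation, as long as the solution exists, the error is bounded by the largest value of the flexible boundary over the last $T_m$ seconds.

3) For $T_m=\infty$ and an actuator with reserve at least $a$, a continuous feedback leaves saturation permanently. Its settling bound exceeds the best possible worst-case settling time by at most $C_n(\epsilon/a)^{1/n}$. An output feedback version holds for a sufficiently fast differentiator.

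The minimum-time switching function and its description by moments are classical [15]–[18]. Implicit scheduling is in the spirit of [11]. Counting sign changes after subtracting a bang-bang extremal is Kolmogorov's device [19], and a related comparison theory exists for interpolating families of functions [20]. The new elements are the scheduled manifold and Theorem 1, which also appears to be new for the classical switching function of general order.

## 2 Problem Formulation

### 2.1 Notation

Throughout, $n\ge2$, $Z=(z_1,\dots,z_n)$ and $Jf=(f,\dot f,\dots,f^{(n-1)})$. Vector inequalities are componentwise. The space of real polynomials of degree at most $n-2$ is $\Pi$. The total variation of $f$ on an interval $I$ is $\operatorname{Var}_If$.

### 2.2 Braking profile

Choose $a>0$ and $T_m\in(0,\infty]$, and set
$$\omega(\theta)=a\,(1-\theta/T_m)^{-(n+1)},\qquad 0\le\theta<T_m. \tag{1}$$
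This function is nondecreasing, and $\omega\equiv a$ if $T_m=\infty$.

**Definition 1.** A ***braking profile*** of duration $T\in[0,T_m)$ is a function $P\in C^{n-1}[0,\infty)$ with piecewise continuous $P^{(n)}$ such that:

a. $P$ is constant on $[T,\infty)$;

b. $P^{(n)}(t)=\pm\omega(T-t)$ on $(0,T)$, and the sign switches at most $n-2$ times.

The final value $P(\infty)$ is called its ***level***.

If $P$ is a profile, so are $-P$, $P+c$ and every tail $P(h+\cdot)$ with $h\ge0$.

### 2.3 System

Consider the scalar fully actuated error system
$$\dot z_i=z_{i+1}\quad(i<n),\qquad \dot z_n=G(Z,t)\,u+F(Z,t). \tag{2}$$
This is the form to which [1] reduces strict-feedback tracking problems with smooth coefficients. The functions $G$ and $F$ are unknown, $v$ is the command, and $u$ is the applied input. All statements concern every maximal Carathéodory solution.

**Assumption 1.** $G$ and $F$ are continuous in $Z$ and measurable in $t$, and $G>0$. On each bounded set of $Z$, the functions $F$, $G$ and $1/G$ are bounded uniformly in $t$.

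**Assumption 2.** The actuator is unconstrained: $u=v$.

**Assumption 3.** The input $u$ is $v$ clipped to $[\underline u(t),\bar u(t)]$, where $\underline u<0<\bar u$ are unknown, measurable and bounded.

**Assumption 4 (reserve $a$ on radius $R$).** There are constants $u_-<0<u_+$ such that, for all $t$ and all $\|Z\|\le R$,
$$\underline u\le u_-,\qquad u_+\le\bar u,\qquad Gu_-+F\le-a,\qquad Gu_++F\ge a .$$

**Remark 1.** Assumption 4 is used only to guarantee recovery from saturation. The controller does not use $u_\pm$, but the designer must choose $a$ no larger than the available reserve.

***Objective:*** Find a manifold variable whose bounds pass to $z_1$ without loss, and use it to meet the goals of Table 1. The variable must be strictly increasing and onto in $z_n$, so that the input can act on it. This excludes the trivial choice $s=z_1$.

*Table 1. Control objectives.*

| Type | Feedback | Assumptions | Objective |
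|---|---|---|---|
| O1 | state | 1, 2 | preset accuracy in preset time |
| O2 | state | 1, 3 | flexible accuracy with finite memory |
| O3 | state | 1, 3, 4 | exit from saturation in nearly minimum time |
| O4 | output | 1, 3, 4 | preset accuracy in nearly minimum time |

## 3 Algorithm Architecture

The design has four steps:

- Step A. Braking manifold design.
- Step B. Manifold constraint control.
- Step C. Control under input constraints.
- Step D. Differentiator-based control.

### 3.1 Braking Manifold Design

***Step A1: Stopping time.*** For $p\in\Pi$ define
$$\ell_Z(p)=\sum_{j=0}^{n-2}(-1)^{j+1}p^{(j)}(0)\,z_{n-j},\qquad h_T(p)=\int_0^T\omega(T-t)\,|p(t)|\,dt .$$
If $z_2=\dots=z_n=0$, put $T(Z)=0$ and $s(Z)=z_1$. Otherwise, let $T=T(Z)$ be the root in $(0,T_m)$ of
$$\min\{h_T(p):p\in\Pi,\ \ell_Z(p)=1\}=1, \tag{3}$$
and let $p_Z$ be a minimizer.

***Step A2: Manifold variable.*** Put
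$$s(Z)=z_1+\frac{(-1)^{n-1}}{(n-1)!}\int_0^{T}t^{n-1}\,\omega(T-t)\operatorname{sign}p_Z(t)\,dt . \tag{4}$$

**Remark 2.** The minimization in (3) is convex and has $n-2$ free variables. Its value increases strictly with $T$, so the root can be found by bisection. At every order the only parameters are $a$ and $T_m$.

### 3.2 Manifold Constraint Control

***Step B.*** Let $\rho$ be Lipschitz and nonincreasing, with $\rho(t)=\epsilon>0$ for $t\ge T_s$. For any $k_u>0$, use the barrier law of [1] on the new variable:
$$v=-k_u\,\Gamma\!\left(\frac{s(Z)}{\rho(t)}\right),\qquad \Gamma(\xi)=\frac{\xi}{1-\xi^2},\quad|\xi|<1 . \tag{5}$$

### 3.3 Control Under Input Constraints

***Step C.*** Under Assumption 3, extend (5) by $\Gamma(\xi)=\pm\infty$ for $\pm\xi\ge1$. This requests the full actuator output, and any finite command beyond the limits has the same effect. The applied input is continuous in $Z$. The associated flexible boundary is
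$$\widetilde\rho(t)=\max\{\rho(t),|s(Z(t))|\}.$$
It is the limit of the error-driven boundary of [1] as the parameter $\rho_e$ used there tends to zero.

### 3.4 Differentiator-based Control

***Step D.*** If only $z_1$ is measured, replace $Z$ in (5) by the high-gain estimate [21]
$$\dot{\hat z}_i=\hat z_{i+1}+b_i\mu^{-i}(z_1-\hat z_1),\qquad i=1,\dots,n. \tag{6}$$
Here $\hat z_{n+1}=0$, $\mu>0$, and $\lambda^n+b_1\lambda^{n-1}+\dots+b_n$ is Hurwitz.

## 4 Braking Manifold Constraint Theorem

### 4.1 Lemmas

**Lemma 1.** Let $P$ and $Q$ be braking profiles.

(i) If $P^{(j)}(0)\le Q^{(j)}(0)$ for $1\le j\le n-1$, then $\dot P\le\dot Q$ on $[0,\infty)$.

(ii) If $P$ and $Q$ have the same level and $P^{(j)}(0)\le Q^{(j)}(0)$ for $0\le j\le n-2$, then $P\le Q$ on $[0,\infty)$.

(iii) Let $T_m=\infty$. Let $Y\in C^{n-1}[0,\infty)$ be constant on $[T_Y,\infty)$, where $T_Y\ge0$, and have piecewise continuous $Y^{(n)}$ with $|Y^{(n)}|\le a$. If $JP(0)\le JY(0)$ and $P(\infty)\ge Y(\infty)$, then the duration of $P$ is at most $T_Y$. The same holds with both inequalities reversed.

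**Proof:** See Appendix A. ∎

**Lemma 2.** Steps A1 and A2 are well defined, and the following hold.

(i) Exactly one profile $P_Z$ satisfies $JP_Z(0)=Z$. Its duration is $T(Z)$ and its level is $s(Z)$. On each bounded set, $\sup T(Z)<T_m$.

(ii) The function $s$ is odd and strictly increasing in each coordinate, and $s(Z)-z_1$ is independent of $z_1$. With $T=\max\{T(Z),T(Z')\}$,
$$|s(Z)-s(Z')|\le\sum_{i=1}^n\frac{T^{i-1}}{(i-1)!}\,|z_i-z_i'| . \tag{7}$$
The maps $Z\mapsto\dot P_Z\in L^1$ and $Z\mapsto P_Z\in L^\infty$ are Lipschitz on bounded sets.

(iii) For each $M$, the set $\{Z:\sup|P_Z|\le M\}$ is bounded.

(iv) For each $Z$ and $c\in\mathbb R$, exactly one profile $P^c_Z$ of level $c$ has $z_1,\dots,z_{n-1}$ as its first $n-1$ initial values. It depends continuously on $(Z,c)$ in the supremum norm. In particular, $s$ is onto in $z_n$.

**Proof:** See Appendix B. ∎

Since tails of profiles are profiles, $s(JP(t))=P(\infty)$ for all $t$. Thus $P_Z^c$ is a sliding motion on the manifold $s=c$.

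### 4.2 Maximum Principle

The main result assumes nothing about the plant, the controller or the input.

**Theorem 1.** Let $z\in C^{n-1}[0,t_f)$ be arbitrary, and write $Z=Jz$ and $\sigma(t)=s(Z(t))$. The following hold for times in $[0,t_f)$.

(i) If $c_-\le\sigma\le c_+$ on $[0,t]$, then
$$P^{c_-}_{Z(0)}(t)\le z(t)\le P^{c_+}_{Z(0)}(t). \tag{8}$$
Moreover, $\|Z(t)\|$ has a bound depending only on $n$, $a$, $T_m$ and upper bounds for $\|Z(0)\|$ and $|c_\pm|$.

(ii) If $T_m<\infty$ and $t\ge T_m$, then
$$\min_{[t-T_m,t]}\sigma\ \le\ z(t)\ \le\ \max_{[t-T_m,t]}\sigma . \tag{9}$$

(iii) One has $\int_0^t|\dot z-\dot P_{Z(0)}|\le\operatorname{Var}_{[0,t]}\sigma$. In particular, for $T_m\le t_1\le t_2$,
$$\operatorname{Var}_{[t_1,t_2]}z\le\operatorname{Var}_{[t_1-T_m,t_2]}\sigma . \tag{10}$$

**Proof:** See Appendix C. ∎

**Remark 3.** The bounds (8) and (9) are sharp.

a. Each bound in (8) is itself a trajectory with $\sigma\equiv c_\pm$ and the given $z_1(0),\dots,z_{n-1}(0)$. No variation of $s$ inside the band is worse than staying on an edge.

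b. Constant functions give equality in (9). The window cannot be shortened, because there are profiles of level zero with duration arbitrarily close to $T_m$.

c. Inequality (9) fails for every manifold through the origin on which $z_n$ is a locally Lipschitz function of the other coordinates. There, backward uniqueness prevents a nonzero sliding motion from coming to rest at zero. This includes all linear manifolds that can be solved for $z_n$.

### 4.3 State Feedback

**Theorem 2.** Let Assumptions 1 and 2 hold, with $T_m<\infty$ and $\rho(0)>|s(Z(0))|$. Under the controller (5):

(i) the solution exists for all $t\ge0$, the signals $Z$ and $u$ are bounded, and $|s|<\rho$;

(ii) $|z_1(t)|<\rho(t-T_m)$ for $t\ge T_m$, so that $|z_1(t)|<\epsilon$ for $t\ge T_s+T_m$.

**Proof:** See Appendix D. ∎

### 4.4 State Feedback Under Input Constraints

Let $T_c(Z)$ be the least time in which the system $y^{(n)}=w$, $|w|\le a$, can move from $Z$ to $(c,0,\dots,0)$. It is classical that $T_c$ is finite and continuous on $\mathbb R^n$, and is attained by a piecewise constant $w$ [15], [16]. Put
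$$T^*(Z)=\max\{T_{-\epsilon}(Z),T_\epsilon(Z)\}.$$

**Theorem 3.** Let Assumptions 1 and 3 hold, and apply (5) as extended in Step C.

(i) Let $T_m<\infty$. For every $t\ge T_m$ in the interval of existence,
$$|z_1(t)|\le\max_{[t-T_m,t]}\widetilde\rho .$$
If $u=v$ throughout $[t-T_m,t]$, then $|z_1(t)|<\rho(t-T_m)$, whatever happened earlier.

(ii) Let $T_m=\infty$ and $\rho\equiv\epsilon$. There is a radius $R$, depending only on $n$, $a$, $\epsilon$ and $\|Z(0)\|$, such that under Assumption 4 the solution is global and bounded, and
$$u(t)=v(t),\qquad |z_1(t)|<\epsilon\qquad\text{for all }t\ge T^*(Z(0)).$$

(iii) The plant $G=1$, $F=0$, $\bar u=-\underline u=a$ satisfies Assumption 4 for every $R$. If any admissible input keeps $|z_1|\le\epsilon$ on $[t_0,\infty)$ for this plant, then
$$t_0\ge T^*(Z(0))-C_n(\epsilon/a)^{1/n},$$
where $C_n$ depends only on $n$.

**Proof:** See Appendix E. ∎

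**Remark 4.** Without saturation, preset accuracy in preset time is also available from nested barriers [3]. The advantage of (9) is that it remains valid when the barrier is violated, as part (i) shows. Part (ii) gives a continuous counterpart of the relay result of [14], with the boundary layer contributing no error beyond its own half-width. It is global if the reserve holds for all $Z$.

### 4.5 Output Feedback Under Input Constraints

**Theorem 4.** Let Assumptions 1 and 3 hold, and apply Step D.

(i) Let $T_m<\infty$. For every $\mu>0$ and every $t\ge T_m$ in the interval of existence,
$$|z_1(t)|\le\max_{[t-T_m,t]}\Big(|s(\hat Z)|+\sum_{i=1}^n\frac{T_m^{i-1}}{(i-1)!}\,|z_i-\hat z_i|\Big).$$

(ii) Under the conditions of Theorem 3(ii), fix the plant, the limits, $Z(0)$, $\hat Z(0)$ and $\delta>0$. There is $\bar\mu>0$ such that, for $\mu<\bar\mu$, the solution $(Z,\hat Z)$ is global and bounded, and $|z_1(t)|<\epsilon$ for $t\ge T^*(Z(0))+\delta$.

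**Proof:** See Appendix F. ∎

## 5 Second-order Systems Control

For $n=2$ and $T_m=\infty$, formula (4) gives $s=z_1+z_2|z_2|/(2a)$. This is the finite-time LaMC variable of [1] with exponent $1/2$. The fixed-time version is also explicit.

**Corollary 1.** For $n=2$ and $T_m<\infty$, Theorems 1, 2, 3(i) and 4(i) hold with
$$s=z_1+\frac{aT_m^2(r-1)^2}{2r}\operatorname{sign}z_2,\qquad r=\sqrt{1+\frac{2|z_2|}{aT_m}} .$$

**Proof:** A profile has no switch. Its speed at time $\theta$ before stopping is $\frac{aT_m}{2}[(1-\theta/T_m)^{-2}-1]$. Equating this with $|z_2|$ gives $T=T_m(1-1/r)$. Integrating the speed over $[0,T]$ gives the stated stopping distance. ∎

## 6 High-order Systems Control

### 6.1 Minimum-time Manifold

For $T_m=\infty$, finding the profile is a Markov power moment problem, whose algebraic solution is described in [17], [18]. For $n=3$ it gives the familiar surface [14]
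$$s=z_1+\frac{z_3^3}{3a^2}+\chi\left[\frac{z_2z_3}{a}+\frac1{\sqrt a}\Big(\chi z_2+\frac{z_3^2}{2a}\Big)^{3/2}\right].$$
Here $\chi=1$ if $z_2+z_3|z_3|/(2a)\ge0$, and $\chi=-1$ otherwise.

### 6.2 Minimum-time Relay With an Arbitrary Input Signal

**Corollary 2.** Let $T_m=\infty$, and let $w$ be measurable with $|w|\le\epsilon$. Let $z$ be any solution of
$$z^{(n)}=-a\operatorname{sign}s\big(z-w(t),\dot z,\dots,z^{(n-1)}\big), \tag{11}$$
where $\operatorname{sign}0$ may take any value in $[-1,1]$. Then $|z(t)|\le\epsilon$ for $t\ge T^*(Jz(0))$. If $z$ starts at rest in $[-\epsilon,\epsilon]$, this holds for all $t\ge0$.

**Proof:** The argument of the sign equals $s(Jz)-w$. Hence Lemma 3 of Appendix E applies with $c_\pm=\pm\epsilon$ and gives the first claim.

For a start at rest in the band, the same lemma keeps $|s(Jz)|\le\epsilon$ for all time. By Lemma 1(ii), the upper profile in (8) lies below the constant profile $\epsilon$, and the lower one lies above $-\epsilon$. ∎

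**Remark 5.** If $-w$ is a position measurement error, Corollary 2 says that minimum-time feedback has ultimate noise gain one at every order. If $w$ is a command, (11) is the order-$n$ form of Han's time-optimal tracking differentiator [22]. Started at rest in a band containing the command, it never leaves that band, however irregular the command is.

## 7 Conclusion

### 7.1 Characteristics of the Method

(i) LaMC is available at every order, and one manifold serves all constraint widths.

(ii) For $T_m<\infty$, bounds on the range and the variation of $s$ pass to the output with constant one and with a preset memory.

(iii) For $T_m=\infty$ and a sufficient reserve, continuous control combines preset accuracy with a nearly optimal worst-case recovery time.

### 7.2 Extensions of the Method

(i) At general order the manifold must be evaluated numerically. Its real-time cost has not been studied here, and no simulations are reported.

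(ii) Guaranteed exit from saturation requires a lower bound on the reserve. The threshold $\bar\mu$ depends on the plant and the initial state.

(iii) The smoothness needed to bring a strict-feedback system to the form (2) has not been relaxed.

## Appendix A: Proof of Lemma 1

A piecewise continuous function has *at most $k$ sign changes* if it does not take nonzero values of alternating sign at $k+2$ increasing points of continuity.

**Sign rule.** *Let $r\in\{n-1,n\}$. Let $D\in C^{r-1}[0,\infty)$ vanish for large $t$, and let $D^{(r)}$ be piecewise continuous with at most $n-2$ sign changes. If $D^{(j)}(0)\ge0$ for $0\le j\le n-2$, then $D\ge0$.*

Suppose that $D$ is negative somewhere. The claim is that, for $0\le j\le n-1$, the derivative $D^{(j)}$ takes the signs $-,+,-,\dots$ at $j+1$ increasing points. This holds for $j=0$.

Assume it holds for some $j\le n-2$. The first point is positive, because $D^{(j)}(0)\ge0$. Add the point $0$ on the left, and a zero of $D^{(j)}$ on the right. The increments of $D^{(j)}$ over the resulting $j+2$ intervals have signs $-,+,-,\dots$. Each interval contains a point at which $D^{(j+1)}$ has the sign of the increment. This proves the claim.

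So $D^{(n-1)}$ alternates at $n$ points, which is a contradiction if $r=n-1$. If $r=n$, add only a zero on the right. This gives $n$ alternating increments, so $D^{(n)}$ alternates at $n$ points, again a contradiction. The sign rule follows.

***Parts (i) and (ii).*** Since $\omega$ is nondecreasing, the $n$th derivative of the profile with the longer duration dominates that of the other in modulus. Therefore $(Q-P)^{(n)}$ follows the sign pattern of the longer profile weakly, up to an overall sign. In particular it has at most $n-2$ sign changes. Apply the sign rule to $\dot Q-\dot P$ with $r=n-1$ to get (i), and to $Q-P$ with $r=n$ to get (ii).

***Part (iii).*** Suppose the duration $T$ of $P$ exceeds $T_Y$, and put $D=Y-P$. Then $|Y^{(n)}|\le|P^{(n)}|$, so $D^{(n)}$ has at most $n-2$ sign changes. The sign rule gives $\dot D\ge0$. Since $D(0)\ge0\ge D(\infty)$, it follows that $D\equiv0$. But $|D^{(n)}|=a$ on $(T_Y,T)$ apart from switching times, a contradiction. Changing signs gives the reversed version.

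## Appendix B: Proof of Lemma 2

Let $D$ be a profile or a difference of profiles, and let $q$ be a polynomial of degree at most $n-1$. Integration by parts gives
$$\int_0^\infty D^{(n)}q\,dt=(-1)^{n-1}q^{(n-1)}D(\infty)-\sum_{j=0}^{n-1}(-1)^jq^{(j)}(0)\,D^{(n-1-j)}(0). \tag{12}$$
For $q\in\Pi$, the right side is $\ell_{JD(0)}(q)$.

***Part (i).*** Uniqueness follows by applying Lemma 1(i) in both directions. If $\ell_Z=0$, the constant $z_1$ is the required profile. Assume now that $\ell_Z\ne0$.

On the unit sphere of $\Pi$, the function $h_T(p)$ is jointly continuous and strictly increasing in $T$. It tends to $0$ as $T\to0$. It tends to $\infty$ as $T\to T_m$. This is clear if $T_m=\infty$. Otherwise $\omega(T-t)$ increases to $a(T_m/t)^{n+1}$, and $t^{-n-1}|p(t)|$ is not integrable at $0$. By Dini's theorem, $1/h_T\to0$ uniformly on the sphere.

The minimum in (3) is the reciprocal of $\max_{\|p\|=1}\ell_Z(p)/h_T(p)$. It therefore increases continuously and strictly from $0$ to $\infty$, and (3) has a unique root. The uniform convergence also gives $\sup T(Z)<T_m$ on bounded sets.

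The polynomial $p_Z$ has finitely many zeros, so $h_T$ is differentiable at $p_Z$. The Lagrange condition reads
$$\int_0^T\omega(T-t)\operatorname{sign}p_Z(t)\,q(t)\,dt=\lambda\,\ell_Z(q),\qquad q\in\Pi .$$
Taking $q=p_Z$ gives $\lambda=1$.

Let $P\in C^{n-1}$ be constant after $T$, with $P(0)=z_1$ and $P^{(n)}=\omega(T-t)\operatorname{sign}p_Z$ on $(0,T)$. It is a profile, because $p_Z$ has at most $n-2$ zeros. By (12), $\ell_{JP(0)}=\ell_Z$, so $JP(0)=Z$. Finally, (12) with $q=(-t)^{n-1}$ shows that its level is (4).

***Part (ii).*** Oddness and the dependence on $z_1$ follow from uniqueness. If $Z\le Z'$ and $Z\ne Z'$, then $P_{Z'}-P_Z$ is nonnegative at $0$, nondecreasing by Lemma 1(i), and not identically zero. Hence $s(Z')>s(Z)$.

For (7), take any $Z,Z'$ and put $D=P_{Z'}-P_Z$. Let $\tau_1,\dots,\tau_{n-2}$ be the switching times of the longer profile, padded with zeros if there are fewer. The function $D^{(n)}(t)\prod_{i\le n-2}(\tau_i-t)$ has one sign and is supported in $[0,T]$. Let $\tau_{n-1}\in[0,T]$ be its barycenter, or $0$ if it vanishes almost everywhere.

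With $q=\prod_{i\le n-1}(\tau_i-t)$, the left side of (12) is zero. Therefore
$$s(Z')-s(Z)=\sum_{k=0}^{n-1}\frac{(n-1-k)!}{(n-1)!}\,e_k(\tau_1,\dots,\tau_{n-1})\,(z'_{k+1}-z_{k+1}),$$
where $e_k$ is the $k$th elementary symmetric polynomial. Since $0\le e_k\le\binom{n-1}{k}T^k$, inequality (7) follows.

If $Z$ and $Z'$ differ in a single coordinate other than the first, then $\dot P_{Z'}-\dot P_Z$ has one sign. Hence
$$\|\dot P_{Z'}-\dot P_Z\|_{L^1}=|s(Z')-s(Z)|. \tag{13}$$
A change in $z_1$ only adds a constant to the profile. Changing one coordinate at a time now gives both Lipschitz claims.

***Part (iii).*** Let $\sup|P|\le M$. Suppose $P^{(n)}$ has one sign and modulus at least $A$ on an interval of length $h$. The $n$th finite difference with step $h/n$ gives
$$Ah^n\le(2n)^nM. \tag{14}$$
If $T_m=\infty$, some interval of length at least $T/(n-1)$ in $(0,T)$ contains no switch. Then (14) bounds $T$.

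If $T_m<\infty$, put $\delta=T_m-T$. When $2^{n-1}\delta>T$, one has $\delta>T_m/(2^{n-1}+1)$. Otherwise, the $n-1$ disjoint intervals $(h,2h)$ with $h=2^j\delta$, $0\le j\le n-2$, lie in $(0,T)$, and one of them contains no switch. On it,
$$|P^{(n)}(t)|=a\Big(\frac{T_m}{\delta+t}\Big)^{n+1}\ge a\Big(\frac{T_m}{3h}\Big)^{n+1}.$$
Then (14) bounds $h$, and hence $\delta$, from below.

In all cases $T\le\bar T(M)<T_m$. Integrating backward from $T$ gives
$$|P^{(n-k)}(0)|\le\omega(T)\,T^k/k!,\qquad 1\le k\le n-1. \tag{15}$$
Together with $|P(0)|\le M$, this bounds $JP(0)$.

***Part (iv).*** Fix $z_1,\dots,z_{n-1}$, and let $Z_0$ be the corresponding point with $z_n=0$. The difference $P_Z-P_{Z_0}$ moves monotonically from $0$ to $s(Z)-s(Z_0)$. If $s$ stayed bounded as $z_n\to+\infty$, or as $z_n\to-\infty$, the profiles would stay uniformly bounded. This contradicts (iii).

Thus $z_n\mapsto s(Z)$ is an increasing bijection of $\mathbb R$. Since $s$ is continuous, the solution $z_n$ of $s(Z)=c$ is continuous in $(z_1,\dots,z_{n-1},c)$. Part (ii) then gives the continuity of $P_Z^c$.

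## Appendix C: Proof of Theorem 1

***Part (i).*** First suppose that $\sigma<c$ on $[0,t]$. For $\tau\in[0,t]$ define
$$Q_\tau(r)=P^c_{Z(\tau)}(r-\tau),\qquad r\ge\tau .$$
At time $\tau$, the functions $Q_\tau$ and $z$ have the same derivatives of orders $0,\dots,n-2$. Since $s$ is strictly increasing in $z_n$ and $\sigma(\tau)<c$,
$$z^{(n-1)}(\tau)<Q_\tau^{(n-1)}(\tau).$$
For $\tau<t$, this inequality persists on a short interval to the right of $\tau$. Integrating it gives
$$z^{(j)}(\tau+h)\le Q_\tau^{(j)}(\tau+h),\qquad 0\le j\le n-2,$$
for all small $h>0$.

Both $Q_{\tau+h}$ and the tail of $Q_\tau$ are profiles of level $c$ starting at time $\tau+h$. Lemma 1(ii) therefore gives $Q_{\tau+h}\le Q_\tau$ on $[\tau+h,\infty)$.

Fix $r\ge t$. The function $\tau\mapsto Q_\tau(r)$ is continuous on $[0,t]$ by Lemma 2(iv). Its upper right Dini derivative is nonpositive at every $\tau<t$, so it is nonincreasing. Consequently,
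$$P^c_{Z(t)}(\theta)\le P^c_{Z(0)}(t+\theta),\qquad\theta\ge0 .$$

Let $c\downarrow c_+$, and argue symmetrically for $c_-$. Since $c_-\le\sigma(t)\le c_+$, monotonicity of $s$ and Lemma 1(i) place $P_{Z(t)}$ between $P^{c_-}_{Z(t)}$ and $P^{c_+}_{Z(t)}$. Hence
$$P^{c_-}_{Z(0)}(t+\theta)\le P_{Z(t)}(\theta)\le P^{c_+}_{Z(0)}(t+\theta),\qquad\theta\ge0 . \tag{16}$$
Setting $\theta=0$ gives (8). By Lemma 2(iv), the outer terms of (16) are bounded uniformly for bounded $Z(0)$ and $c_\pm$. Lemma 2(iii) then bounds $Z(t)$.

***Part (ii).*** Apply (i) from the initial time $t-T_m$, with $c_\pm$ the extreme values of $\sigma$ on $[t-T_m,t]$. Both bounding profiles have duration less than $T_m$, so at time $t$ they equal $c_\pm$.

***Part (iii).*** For $\tau\in[0,t]$, let $E_\tau$ equal $z$ on $[0,\tau]$ and $P_{Z(\tau)}(\cdot-\tau)$ afterward. Below, $\tau+h\le t$, and all $o(\cdot)$ terms are uniform in $\tau$.

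The derivative $z^{(n-1)}$ is uniformly continuous on $[0,t]$, and the functions $P^{(n)}_{Z(\tau)}$ are uniformly bounded. So $z^{(n-1)}-E_\tau^{(n-1)}=o(1)$ on $[\tau,\tau+h]$, and the differences of lower order are $o(h)$. In particular, this interval contributes $o(h)$ to $\|\dot E_{\tau+h}-\dot E_\tau\|_{L^1}$.

After time $\tau+h$, the two functions are the profiles starting from $Z(\tau+h)$ and from $X=JE_\tau(\tau+h)$. Note that $s(X)=\sigma(\tau)$. Let $W$ have the first $n-1$ coordinates of $X$ and the last coordinate of $Z(\tau+h)$. Then $W-Z(\tau+h)=o(h)$. Lemma 2(ii) and (13) give
$$\|\dot P_{Z(\tau+h)}-\dot P_X\|_{L^1}\le|s(W)-s(X)|+o(h)=|\sigma(\tau+h)-\sigma(\tau)|+o(h).$$

Sum over a uniform partition of $[0,t]$ and let its mesh tend to zero. This gives $\|\dot E_t-\dot E_0\|_{L^1}\le\operatorname{Var}_{[0,t]}\sigma$. On $[0,t]$ one has $E_t=z$ and $E_0=P_{Z(0)}$, which proves the first claim. For (10), start at time $t_1-T_m$ and note that the initial profile is at rest by time $t_1$.

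## Appendix D: Proof of Theorem 2

The following implication is used here and in Appendix E. If $z^{(n-1)}$ is absolutely continuous, then
$$z^{(n)}\le-\omega(T(Z(t_1)))\ \text{ a.e. on }[t_1,t_2]\quad\Longrightarrow\quad\sigma(t_2)\le\sigma(t_1). \tag{17}$$
Indeed, with $P=P_{Z(t_1)}$, the hypothesis gives $z^{(n)}(t)\le P^{(n)}(t-t_1)$. Integration gives $Z(t_2)\le JP(t_2-t_1)$, and monotonicity of $s$ gives (17). The version with opposite signs holds by symmetry.

On the maximal interval of existence, $|\sigma|<\rho\le\rho(0)$. Theorem 1(i) bounds $Z$. Hence there are constants with $\omega(T(Z))\le\bar\omega$, $|F|\le\bar F$ and $G\ge g>0$ along the solution. Let $L>0$ be a Lipschitz constant of $\rho$.

Suppose that $d=\rho-\sigma$ has infimum zero. For each small $\delta>0$ there is an interval $[t_1,t_2]$ on which $\delta\le d\le2\delta$, with $d(t_1)=2\delta$ and $d(t_2)=\delta$. On this interval $\Gamma(\sigma/\rho)\ge\epsilon/(8\delta)$. Thus, for small $\delta$,
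$$\dot z_n\le-\kappa/\delta\le-\bar\omega,\qquad\kappa=gk_u\epsilon/16 .$$

By (17), $\sigma(t_2)\le\sigma(t_1)$. The decrease of $d$ must therefore come from $\rho$, so $t_2-t_1\ge\delta/L$. Between $t_1$ and $t_1+\delta/L$:

- $z_n$ decreases by at least $\kappa/L$;
- the other coordinates change by $O(\delta)$;
- $\sigma=\rho-d$ changes by at most $2\delta$.

Let $\delta\to0$ along a subsequence on which both states converge. The limits differ only in $z_n$, by at least $\kappa/L$, and have the same value of $s$. This contradicts strict monotonicity.

The same argument applies to $\rho+\sigma$. Hence $\inf(\rho-|\sigma|)>0$, the input is bounded, and the solution is global. Part (ii) follows from (9).

## Appendix E: Proof of Theorem 3

**Lemma 3.** Let $T_m=\infty$ and $-\epsilon\le c_-\le c_+\le\epsilon$. Let $z^{(n-1)}$ be locally absolutely continuous on $[0,t_f)$, and suppose that almost everywhere
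$$\sigma>c_+\ \Rightarrow\ z^{(n)}\le-a,\qquad\sigma<c_-\ \Rightarrow\ z^{(n)}\ge a. \tag{18}$$
Then $\sigma$ cannot leave $[c_-,c_+]$ once it is there, and both $\sigma(t)$ and $z(t)$ lie in $[c_-,c_+]$ for $T^*(Z(0))\le t<t_f$. Moreover, $\|Z(0)\|\le r$ implies $\|Z(t)\|\le B(r)$ on $[0,t_f)$, where $B(r)\ge r$ depends only on $r$, $n$, $a$ and $\epsilon$.

**Proof:** Invariance of the band follows by applying (17) from the last time before a supposed exit at which $\sigma$ is on its edge.

Write $T^*=T^*(Z(0))$. For each $c\in[-\epsilon,\epsilon]$ there is a function $Y_c$ with $JY_c(0)=Z(0)$, with piecewise constant $Y_c^{(n)}\in[-a,a]$, and with $Y_c\equiv c$ on $[T^*,\infty)$. It is a convex combination of the minimum-time motions to $\pm\epsilon$.

*Case 1: $\sigma(0)\in[c_-,c_+]$.* The initial jets of $P^{c_\pm}_{Z(0)}$ and $Y_{c_\pm}$ differ only in the last coordinate, and their levels agree. By Lemma 1(iii), both profiles stop by time $T^*$. Theorem 1(i) gives the remaining claims.

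*Case 2: $\sigma(0)>c_+$.* Let $[0,t_1)$ be the maximal initial interval on which $\sigma>c_+$. There $z^{(n)}\le-a\le Y_c^{(n)}$, so
$$Z(t)\le JY_c(t),\qquad 0\le t<t_1,\quad |c|\le\epsilon. \tag{19}$$
If $t_1>T^*$, then (19) gives $\sigma(T^*)\le s(c_+,0,\dots,0)=c_+$, a contradiction. So $t_1\le T^*$.

For $t<t_1$, apply Lemma 1(iii) to $P_{Z(t)}$ and $Y_{c_+}(t+\cdot)$. It gives $T(Z(t))\le T^*-t$. By (15), the coordinates $z_2,\dots,z_n$ are bounded on $[0,t_1)$ in terms of $T^*$. Integration then bounds $z_1$. These bounds are uniform for $\|Z(0)\|\le r$, because $T^*$ is continuous.

If $t_1=t_f$, the proof is complete. Otherwise $\sigma(t_1)=c_+$, and for $c=c_\pm$,
$$JP^c_{Z(t_1)}(0)\le Z(t_1)\le JY_c(t_1).$$
By Lemma 1(iii), both profiles have duration at most $T^*-t_1$. Theorem 1(i), applied from time $t_1$, gives the claims.

The case $\sigma(0)<c_-$ is symmetric. ∎

***Part (i) of Theorem 3.*** The first claim follows from (9). For the second, $u=v$ implies that $v$ is finite, and hence that $|\sigma|<\rho$.

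***Part (ii).*** Put $R=B(\|Z(0)\|+1)+1$. Define $-\epsilon<c_-<0<c_+<\epsilon$ by
$$-k_u\Gamma(c_+/\epsilon)=u_-,\qquad-k_u\Gamma(c_-/\epsilon)=u_+ .$$
If $\sigma>c_+$ then $u\le u_-$, and if $\sigma<c_-$ then $u\ge u_+$. By Assumption 4, condition (18) holds as long as $\|Z\|\le R$.

Lemma 3 keeps $\|Z\|\le R-1$, so the radius $R$ is never reached and the solution is global. For $t\ge T^*(Z(0))$, both $z_1$ and $\sigma$ lie in $[c_-,c_+]$. Thus $|z_1|<\epsilon$ and $v\in[u_-,u_+]$, which gives $u=v$.

***Part (iii).*** Scale the output by $\epsilon$ and time by $(\epsilon/a)^{1/n}$, so that $a=\epsilon=1$. On $[t_0,t_0+1]$ one has $|z_1|\le1$ and $|z_1^{(n)}|\le1$. The Taylor polynomial of degree $n-1$ at $t_0$ is therefore bounded by $2$ on this interval.

Hence $Z(t_0)$ lies in a compact set depending only on $n$. Let $C_n$ be the maximum of $T^*$ on that set. Concatenating inputs gives $T^*(Z(0))\le t_0+C_n$.

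## Appendix F: Proof of Theorem 4

Part (i) follows from (7) and (9).

For part (ii), take $R$ as in Appendix E. Choose $c\in(0,\epsilon)$ with $k_u\Gamma(c/\epsilon)=\max\{u_+,-u_-\}$, and put $c'=(c+\epsilon)/2$.

While $\|Z\|\le R$, the derivative $\dot Z$ is bounded independently of $\mu$, because the input is bounded. By continuity of $T^*$, there is $t_0\in(0,\delta/2)$, independent of $\mu$, such that
$$\|Z(t)-Z(0)\|\le1\ \text{ on }[0,t_0],\qquad T^*(Z(t_0))\le T^*(Z(0))+\delta/2 .$$

The scaled errors $\eta_i=(z_i-\hat z_i)/\mu^{n-i}$ satisfy
$$\dot\eta=\mu^{-1}A_0\eta+(0,\dots,0,\dot z_n)^{\top},$$
where $A_0$ is Hurwitz. Hence, for $\mu\le1$ and as long as $\|Z\|\le R$,
$$\|Z(t)-\hat Z(t)\|\le C\big(\mu^{1-n}e^{-\gamma t/\mu}+\mu\big), \tag{20}$$
with $C,\gamma>0$ independent of $\mu$.

Since $s$ is locally Lipschitz, all small $\mu$ give $|s(\hat Z)-s(Z)|\le c'-c$ for $t\ge t_0$, as long as $\|Z\|\le R$. Then $\sigma>c'$ implies $s(\hat Z)>c$, so $u\le u_-$ and $\dot z_n\le-a$. The opposite side is symmetric. Thus (18) holds from time $t_0$ with $c_\pm=\pm c'$.

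Lemma 3 keeps $\|Z\|\le R-1$, and (20) bounds $\hat Z$. The solution is therefore global and bounded. The same lemma gives $|z_1(t)|\le c'<\epsilon$ for $t\ge t_0+T^*(Z(t_0))$, and hence for $t\ge T^*(Z(0))+\delta$.
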